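# Can a sketch beat ordinary least-squares? Linear sketching under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model $Y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$, the prediction efficiency (PE) of a sketching matrix $S\in\mathbb R^{r\times n}$ compares sketched least-squares with ordinary least-squares (OLS) on the full data. When the noise is not Gaussian, nonlinear estimators improve on OLS. We ask how much of this improvement survives sketching, if $S$ may be tailored to $X$ and any function of $SY$ may serve as the estimator.

For non-Gaussian noise with finite Fisher information $J$ and four moments, and designs with small leverage scores, the best possible improvement is, up to constants, the fraction of leverage carried by the $r$ largest leverage scores. The constants do not depend on $n$, $p$ or $r$. We also separate the two standard families of sketches. After a Gaussian or Hadamard projection, no estimator asymptotically improves on a PE of $n/r$, whereas row sampling attains $n/(Jr)$. Finally, for Student noise with $\nu<2$ degrees of freedom and balanced designs of fixed dimension, the best sketch loses a factor of order $(n/r)^{\min\{1,\,2/\nu-1\}}$. In particular, under Cauchy noise no linear sketch beats subsampling by more than a constant. The lower bounds come from two inequalities that dominate the Fisher information matrix of $S\epsilon$ by a diagonal matrix of leverage-type scores of $S$.

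## 1 Introduction

Raskutti and Mahoney [1] proposed judging a sketch by its statistical performance under a linear model. For re-scaled leverage-score sampling and for random projections, they obtained bounds of the same order $n/r$ on the prediction error relative to OLS. Their model fixes only two moments of the noise, which is all that the risk of a linear estimator depends on.

OLS, however, is a weak benchmark for non-Gaussian noise. Under Laplace noise, least absolute deviations has half its asymptotic risk. Under Cauchy noise, OLS has infinite risk while robust estimators converge at the usual rate. This paper determines when such gains are still available after the data have been sketched.

### 1.1 Overview of the problem

Let $Y=X\beta+\epsilon$, where $X$ has rank $p$ and the $\epsilon_i$ are i.i.d. with density $f$. For $S\in\mathbb R^{r\times n}$, define the *optimal prediction efficiency*

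$$
C^*(S)=\frac1p\,\inf_{\hat\beta}\,\sup_{\beta\in\mathbb R^p}\ \mathbb E\,\|X(\hat\beta(SY)-\beta)\|^2 . \tag{1}
$$

The estimator may use $X$, $S$ and $f$, but it sees the response only through $SY$. For unit-variance noise, $p$ is the risk of OLS, so $C^*(S)<1$ means that the sketch beats OLS. The criterion $C_{PE}(S)$ of [1] is the same ratio for the particular estimator $(SX)^\dagger SY$.

The $p$ rows of $S=X^T$ reproduce OLS, and for Gaussian noise further rows are useless. Our question is what further rows can buy for other noise distributions.

### 1.2 Prior results

Pilanci and Wainwright [2] proved a lower bound of order $n/r$ for all estimators. It requires Gaussian noise and an isotropy condition on $S$, which excludes sketches such as $X^T$. Dobriban and Liu [3] and Epperly and Webber [5] gave sharp analyses of the sketched least-squares estimator. Sridhar, Pilanci and Özgür [4] used Fisher information to bound all estimators after a Gaussian sketch of fixed data. None of these works addresses the information carried by the shape of the noise.

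On the probabilistic side, Zamir [6] showed that an orthogonal projection of $\epsilon$ has Fisher information at most $J$ in every direction. This does not rule out a lossless sketch. For a single row, convergence of the Fisher information to its Gaussian value is quantified in [7, 8] under a Poincaré inequality, and in [9] for equal weights under moment conditions.

The closest result is due to Bubeck and Ganguly [10], who treat several rows. When $f$ satisfies a Poincaré inequality, a bound of the form of our Lemma 2 can be extracted from their inequality (8). That hypothesis forces exponential tails and connected support, so it excludes the polynomial tails for which robust estimation matters most. We need no such hypothesis, and we also cover infinite variance.

### 1.3 Our approach and main results

Section 2 bounds the information in an arbitrary sketch, one observation at a time. An observation can contribute noticeably more than its Gaussian share only if it has high leverage *in the sketching matrix*. A sketch with $r$ rows has only $r$ units of leverage to distribute.

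Section 3 draws three consequences.

- Theorem 1 characterizes the best improvement over OLS by the leverage scores of $X$. A small sketch beats OLS by a fixed margin exactly when $X$ has heavy hitters.
- Theorems 2 and 3 show that sampling is better than projection by a factor of at least $J$, asymptotically and on every design.
- Theorem 4 gives the optimal rate over all linear sketches when the variance is infinite.

Section 4 discusses what remains open. All proofs are in the Appendix.

### 1.4 Additional related work

Information-theoretic central limit theorems for sums of i.i.d. vectors appear in [11, 12]. They do not apply here, since the summands of $S\epsilon$ are supported on different lines. Lee and Ng [13] found that projections, unlike sampling, remove the effect of heteroskedasticity. Sketches for M-estimators [14] approximate the value of a robust objective, which is a different goal from (1).

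Several of our tools are borrowed. The Hoeffding decomposition was applied to scores in [7, 15]. The kernel in Step 3 of Appendix A.2 is a localized form of the zero-bias transform [16]. Conditioning on the variances of a Gaussian mixture follows [11]. We also use the van Trees inequality [17], one-step estimators [18] and medians of block estimators [19].

## 2 General framework and structural results

### 2.1 An information framework

Throughout, $f$ is absolutely continuous, with score $\rho=-f'/f$ and Fisher information $J=\mathbb E\rho(\epsilon_1)^2<\infty$. Some smoothness is necessary: for $\pm1$ noise and generic $X$, one generic linear measurement of the OLS residual identifies $\epsilon$ exactly.

We call the noise *standardized* if it has mean $0$ and variance $1$. Then $J\ge1$, with equality only for Gaussian noise. For standardized noise, put

$$
\Lambda(u)=\mathbb E\big[\epsilon_1^2\min\{1,u\epsilon_1^2\}\big].
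$$

This function is concave and nondecreasing, tends to $0$ as $u\to0$, and satisfies

$$
\tfrac14\min\{u,1\}\le\Lambda(u)\le u\,\mathbb E\epsilon_1^4. \tag{2}
$$

The left inequality holds because $\mathbb E[\epsilon_1^2;\,\epsilon_1^2\ge\frac12]\ge\frac12$.

Let $U$ be the left singular matrix of $X$, with rows $u_i^T$ and leverage scores $\ell_i=\|u_i\|^2$. Write $X\beta=U\theta$, so that the loss in (1) is $\|\hat\theta-\theta\|^2$. Define

$$
\mathcal L_r=\frac1p\max_{|\mathcal T|=r}\ \sum_{i\in\mathcal T}\ell_i\ \in[r/n,\,1].
$$

Let $P=S^\dagger S$ be the orthogonal projection onto the row space of $S$. Its diagonal entries are the leverage scores of $S^T$. They lie in $[0,1]$ and sum to at most $r$. The *information matrix* of the sketch is the $n\times n$ matrix

$$
\mathcal I(S)=\mathbb E[\xi\xi^T],\qquad \xi_i=\mathbb E[\rho(\epsilon_i)\mid S\epsilon].
$$

Random sketches are taken independent of $\epsilon$, and these quantities are then computed conditionally on $S$.

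**Lemma 1.** *For every $S$, we have $\mathcal I(S)=P\,\mathcal I(S)P$ and*

$$
C^*(S)\ \ge\ \frac1p\operatorname{tr}\big[(U^T\mathcal I(S)U)^{-1}\big]\ \ge\ \frac{p}{\operatorname{tr}(U^T\mathcal I(S)U)},
$$

*where the middle term is infinite if the matrix is singular.*

### 2.2 Structural results on sketching matrices

The next two lemmas hold for every matrix $S$ with at most $r$ rows.

**Lemma 2 (finite variance).** *There is an absolute constant $C_0$ such that, for standardized noise,*

$$
\mathcal I(S)\ \preceq\ I_n+C_0J^2\operatorname{diag}\big(\Lambda(P_{11}),\dots,\Lambda(P_{nn})\big).
$$

**Lemma 3 (infinite variance).** *Suppose that $f(x)\ge c_0(1+|x|)^{-1-\nu}$ for some $c_0>0$ and $0<\nu<2$. Put $\gamma=\min\{1,2/\nu-1\}$. Then there are $\tau_i\in[0,1]$ with $\sum_i\tau_i\le r$ such that*

$$
\mathcal I(S)\ \preceq\ C\operatorname{diag}(\tau_1^\gamma,\dots,\tau_n^\gamma),
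$$

*where $C$ depends only on $f$ and $\nu$.*

We make three comments.

- Both bounds are in the semidefinite order. A bound on the trace would not suffice, since $S$ may be designed to concentrate its excess information on the column space of $X$.
- Neither bound has a dimension factor, and neither requires $S\epsilon$ to be close to Gaussian in total variation.
- The power $J^2$ cannot be lowered. Let $\epsilon_i=(b_i+n^{-1/2}z_i)/\sqrt{1+1/n}$, with random signs $b_i$ and standard normal $z_i$, and let $S=\mathbf 1^T$. Then $J\le n+1$ and $\Lambda(P_{ii})=O(1/n)$. Testing (3) below with $g=\sin(2\pi\sqrt{1+1/n}\,\mathbf 1^T\epsilon)$ gives $\|\mathcal I(S)\|_{op}\ge4\pi^2e^{-4\pi^2}n$.

## 3 Main theoretical results

### 3.1 Optimal sketches

For $p\le r\le n$, the largest relative improvement over OLS available from $r$ rows is

$$
G_r(X)=1-\inf_{S\in\mathbb R^{r\times n}}C^*(S).
$$

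**Theorem 1.** *Let the noise be standardized.*

*(a) For every design, $G_r(X)\le C_0J^2\Lambda(\mathcal L_r)$.*

*(b) For every $\eta>0$ there is $s_0=s_0(f,\eta)>0$ such that, if $\max_i\ell_i\le s_0$, then*

$$
G_r(X)\ge(1-1/J-\eta)\,\mathcal L_{r-p}.
$$

*In particular, if $f$ is non-Gaussian with a finite fourth moment, there are constants $c,C>0$, depending only on $f$, such that*

$$
c\,\mathcal L_r\le G_r(X)\le C\,\mathcal L_r\qquad\text{whenever } r\ge2p \text{ and } \max_i\ell_i\le c .
$$

If the leverage scores are of comparable size, then $\mathcal L_r\asymp r/n$. Part (a) then says that no estimator based on $o(n)$ linear measurements improves on OLS by a fixed percentage. After sketching, the conclusion of the Gauss–Markov theorem thus extends asymptotically to nonlinear estimators.

Even without a fourth moment, under the same conditions on $r$ and $\ell_i$, we have $G_r(X)\to0$ if and only if $\mathcal L_r\to0$. A heavy-hitter condition was introduced in [1] to analyze one sampling scheme. A condition of that kind turns out to be necessary and sufficient for any sketch to beat OLS. The sketch in part (b) is simple: it keeps $X^TY$ and the $r-p$ responses of highest leverage.

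### 3.2 Random sampling and random projection methods

Let $S_R$ keep row $i$ independently with probability

$$
\pi_i=\min\Big\{1,\ \frac r2\Big(\frac{\ell_i}p+\frac1n\Big)\Big\},
$$

and re-scale it by $\pi_i^{-1/2}$. The expected number of rows is at most $r$. In the asymptotic statements, $f$ is fixed and the sequence of designs is arbitrary.

**Theorem 2.** *Let the noise be standardized. If $r/n\to0$ and $r/(p\log 2p)\to\infty$, then*

$$
C^*(S_R)\le\Big(\frac1J+o_P(1)\Big)\frac nr .
$$

For projections, the relevant comparison is with least-squares after the rows of $S$ have been orthonormalized. Its PE is $C_{PE}(P)=\frac1p\operatorname{tr}[(U^TPU)^{-1}]$.

**Theorem 3.** *Let the noise be standardized. For every $S$ with $\operatorname{rank}(SX)=p$,*

$$
\frac{C_{PE}(P)}{1+C_0J^2\Lambda(\max_iP_{ii})}\ \le\ C^*(S)\ \le\ C_{PE}(P).
$$

*If $S$ is a Gaussian or randomized Hadamard projection, $r\to\infty$ and $r/n\to0$, then*

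$$
C^*(S)\ge(1-o_P(1))\,\frac nr .
$$

The Gaussian assumption behind the $n/r$ lower bound of [2] can therefore be removed for these projections. It cannot be removed for sampling, because $J$ can be arbitrarily large. Under Laplace noise, for example, $J=2$, so one sampled row is worth at least two projected rows.

### 3.3 Infinite variance

**Theorem 4.** *Let $0<\nu<2$ and $\gamma=\min\{1,2/\nu-1\}$.*

*(a) Under the hypothesis of Lemma 3, every design and every $S\in\mathbb R^{r\times n}$ satisfy*

$$
C^*(S)\ge c\,\mathcal L_r^{-\gamma},
$$

*where $c>0$ depends only on $f$ and $\nu$.*

*(b) Let $f$ be the Student density with $\nu$ degrees of freedom, and suppose that $\max_i\ell_i\le\mu p/n$. There are $C$ and $r_0$, depending only on $\nu,\mu,p$, such that for $r_0\le r\le n$,*

$$
c\Big(\frac n{\mu r}\Big)^{\gamma}\ \le\ \inf_{S\in\mathbb R^{r\times n}}C^*(S)\ \le\ C\Big(\frac nr\Big)^{\gamma}.
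$$

The case $r=n$ shows that $C^*$ is of constant order for the full data, so $(n/r)^\gamma$ is the cost of sketching. The optimal construction changes at $\nu=1$. For $1<\nu<2$, it records least-squares fits on blocks of about $n/r$ rows. For $\nu\le1$, it reads at most $r$ rows and discards the rest. In this range the $n/r$ barrier holds for *all* linear sketches, in contrast with the Gaussian case, where $p$ rows are lossless.

If $X$ consists of stacked copies of $I_p$, part (b) can be applied to each coordinate separately. Hence, for $r/p$ above a constant, the bound in (a) is attained in every dimension, with constants independent of $p$.

## 4 Discussion and conclusion

A linear sketch can preserve OLS with $p$ rows. To preserve a fixed part of the advantage of nonlinear estimation, it needs as many rows as it takes to cover a fixed part of the leverage. For balanced designs this is a constant fraction of the data. Dense projections with $r\ll n$ remove the advantage asymptotically, while sampling retains it on the rows that it keeps.

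Three gaps remain. When the variance is finite but the fourth moment is not, the bounds in Theorem 1 vanish together but need not have the same order. For general balanced designs, we have not determined the dependence on $p$ in Theorem 4(b). Finally, the estimators in Theorems 1(b) and 2 use knowledge of $f$. The lower bounds hold even with that knowledge, and adaptive versions of the upper bounds would be of interest.

## Appendix A. Auxiliary Results

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\rho(\epsilon)$ for the vector of scores. For bounded smooth $g$ with bounded gradient, integration by parts gives

$$
\mathbb E[\rho(\epsilon_i)g(\epsilon)]=\mathbb E[\partial_ig(\epsilon)]. \tag{3}
$$

A *test function* is a function $g(x)=G(Sx)$ with $G\in C_c^\infty(\mathbb R^r)$. Write $F\equiv F'$ if $\mathbb E[F-F'\mid S\epsilon]=0$. Equivalently, $\mathbb E[(F-F')g(\epsilon)]=0$ for all test functions. Conditional expectation is a contraction, so

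$$
F\equiv v^T\rho(\epsilon)\quad\Longrightarrow\quad v^T\mathcal I(S)v\le\|F\|_2^2. \tag{4}
$$

### A.1 Proof of Lemma 1

If $Sv=0$, then (3) gives $v^T\rho(\epsilon)\equiv0$. Hence $\xi=P\xi$, which proves the first claim.

Draw $\theta\sim N(0,tI_p)$ independently of $\epsilon$, and set $V=\theta/t-U^T\xi$. Let $g$ be a test function. Given $\theta$, the variable $g(Y)$ is a function of $S\epsilon$. By (3) and Gaussian integration by parts,

$$
\mathbb E[g(Y)U^T\xi]=\mathbb E[U^T\nabla g(Y)]=\mathbb E[g(Y)\theta/t].
$$

Thus $\mathbb E[V\mid SY]=0$, and every estimator of finite Bayes risk satisfies $\mathbb E[(\theta-\hat\theta)V^T]=I_p$. The matrix Cauchy–Schwarz inequality gives

$$
\mathbb E[(\theta-\hat\theta)(\theta-\hat\theta)^T]\succeq(\mathbb EVV^T)^{-1}=\big(I_p/t+U^T\mathcal I(S)U\big)^{-1}.
$$

Take traces and let $t\to\infty$. The last inequality of the lemma compares the arithmetic and harmonic means of the eigenvalues. ∎

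### A.2 Proof of Lemma 2

In this proof $C$ denotes absolute constants. Let $F=\sum_{A\subseteq[n]}F_A$ be the orthogonal Hoeffding decomposition of a function of $\epsilon$, and set

$$
N(F)^2=\sum_A|A|\,\|F_A\|_2^2,\qquad N_+(F)^2=\sum_A(1+|A|)\,\|F_A\|_2^2 .
$$

Call $F$ *$i$-centered* if $F_A=0$ whenever $i\notin A$. Suppose that for each $i$ we have an $i$-centered $F_i\equiv\rho(\epsilon_i)$. Then (4) and Cauchy–Schwarz give

$$
v^T\mathcal I(S)v\le\sum_A\Big\|\sum_{i\in A}v_i(F_i)_A\Big\|_2^2\le\sum_iv_i^2N(F_i)^2 .
$$

Fix $i$, and put $u=P_{ii}$ and $\delta=Ju$. Since $\Lambda(\delta)\le J\Lambda(u)$, it suffices to construct such an $F_i$ with

$$
N(F_i)^2\le1+CJ\Lambda(\delta). \tag{5}
$$

If $u=0$, take $F_i=0$. If $\Lambda(\delta)>2^{-11}$, take $F_i=\rho(\epsilon_i)$. In the remaining case, (2) gives $0<u\le\delta\le2^{-9}$. The vector $w=(Pe_i-ue_i)/(1-u)$ then satisfies

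$$
w_i=0,\qquad Sw=Se_i,\qquad J\|w\|^2=\frac{\delta}{1-u}\le2\delta .
$$

Write a test function as $g(x,z)$, where $x$ is coordinate $i$ and $z$ collects the others. Then

$$
g(x,z+sw)=g(x+s,z). \tag{6}
$$

So the sketch cannot distinguish a change in $\epsilon_i$ from a small shift of the other coordinates. We use this to replace $\rho(\epsilon_i)$ by a truncation of $\epsilon_i$.

We will compute $N$ through the following identity, which is immediate from the definitions. If the $g_k(\epsilon_i)$ have mean zero and the $M_k$ do not depend on $\epsilon_i$, then $\sum_kg_k(\epsilon_i)M_k$ is $i$-centered and

$$
N\Big(\sum_kg_k(\epsilon_i)M_k\Big)^2=\int N_+\Big(\sum_kg_k(x)M_k\Big)^2f(x)\,dx. \tag{7}
$$

**Step 1: a density that can be shifted.** Let $T^2\delta\le1/32$. We construct a probability density $q$ on $\mathbb R^{n-1}$ such that, for all $|s|\le T$,

$$
q(z-sw)=L_s(z)\prod_{j\ne i}f(z_j),\qquad N_+(L_s-1)\le CT\sqrt\delta. \tag{8}
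$$

For $j\neq i$, let $t_j=T|w_j|$ and $f_j(x)=\min_{|y-x|\le t_j}f(y)$. Fix $|s|\le T$. The interval defining $f_j(x-sw_j)$ has length $2t_j$ and contains $x$. Therefore $\sqrt{f(x)}-\sqrt{f_j(x-sw_j)}$ is nonnegative and at most the integral of $|(\sqrt f)'|$ over that interval. Since $\int((\sqrt f)')^2=J/4$, Young's inequality bounds its $L^2(dx)$ norm by $t_j\sqrt J$.

It follows that $b_j=1-f_j(\epsilon_j-sw_j)/f(\epsilon_j)$ satisfies $\|b_j\|_2\le2t_j\sqrt J\le\frac12$. In particular, $\int f_j=1-\mathbb Eb_j\ge\frac12$. Let $q$ be the product of the normalized $f_j$. Then

$$
L_s=\prod_{j\ne i}(1+l_j),\qquad l_j=\frac{\mathbb Eb_j-b_j}{1-\mathbb Eb_j}.
$$

The $l_j$ have mean zero, and $y:=\sum_j\|l_j\|_2^2\le16JT^2\|w\|^2\le32T^2\delta\le1$. Hence

$$
N_+(L_s-1)^2\le\sum_{k\ge1}\frac{(1+k)y^k}{k!}\le5y,
$$

which proves (8).

**Step 2: localizing the score.** Take the function that equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and is linear in between. Divide it by its mean under $f$, which is at least $3/4$, and call the result $a$. Then $\varphi=af$ is a probability density. The function $\tilde\rho=a\rho-a'$ satisfies $\tilde\rho f=-\varphi'$, has mean zero, and has $\|\tilde\rho(\epsilon_i)\|_2\le3\sqrt J$.

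By (6), $\partial_ig=\sum_jw_j\partial_jg$. Integrating by parts, first in coordinate $i$ and then in the others, gives

$$
\mathbb E[(\rho-\tilde\rho)(\epsilon_i)\,g]=\mathbb E[(1-a(\epsilon_i))\,\partial_ig]=\mathbb E[R_0\,g],
$$

where $R_0=(1-a(\epsilon_i))\sum_jw_j\rho(\epsilon_j)$. Thus

$$
\rho(\epsilon_i)\equiv\tilde\rho(\epsilon_i)+R_0,\qquad N(R_0)^2\le2J\|w\|^2\le4\delta. \tag{9}
$$

**Step 3: an exchange identity.** Let $T\ge4$ with $T^2\delta\le1/32$, and take $q$ and $L_s$ from Step 1. Let $h$ be bounded, supported in $[-T,T]$, and of mean zero under $f$. The function $\kappa(s)=\int_s^\infty hf$ is supported in $[-T,T]$ and satisfies

$$
\int\kappa=\mathbb E[\epsilon_ih(\epsilon_i)],\qquad\int|\kappa|\le\mathbb E|\epsilon_ih(\epsilon_i)|.
$$

For a test function $g$, put $\Gamma(x)=\int g(x,z)q(z)\,dz$. By (6), $\mathbb E[g(x,\epsilon_{-i})L_s]=\Gamma(x+s)$ for $|s|\le T$. Integration by parts in $x$, and then in $s$, yields

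$$
\iint\tilde\rho(x)f(x)\kappa(s)\Gamma(x+s)=\iint\varphi(x)\kappa(s)\Gamma'(x+s)=\iint\varphi(x)h(s)f(s)\Gamma(x+s).
$$

After exchanging the names of $x$ and $s$ in the last integral, this says that

$$
\tilde\rho(\epsilon_i)\int\kappa(s)L_s\,ds\ \equiv\ h(\epsilon_i)\int\varphi(s)L_s\,ds .
$$

Set $M=\int\varphi(s)(L_s-1)\,ds$ and $M'=\int\kappa(s)(L_s-1)\,ds$. Both have mean zero and do not depend on $\epsilon_i$. We obtain

$$
\mathbb E[\epsilon_ih(\epsilon_i)]\,\tilde\rho(\epsilon_i)\equiv h(\epsilon_i)+h(\epsilon_i)M-\tilde\rho(\epsilon_i)M', \tag{10}
$$

and (8) gives

$$
N_+(M)\le CT\sqrt\delta,\qquad N_+(M')\le CT\sqrt\delta\;\mathbb E|\epsilon_ih(\epsilon_i)|. \tag{11}
$$

**Step 4: summing over scales.** Let $T_k=2^{k+2}$ for $0\le k\le K$, where $K$ is maximal subject to $T_K^2\delta\le1/32$. Then $T_K^2\delta>1/128$. Put $I_0=[-4,4]$ and $I_k=\{T_{k-1}<|x|\le T_k\}$ for $k\ge1$, and define

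$$
c_k=\mathbb E[\epsilon_i;\,\epsilon_i\in I_k],\qquad h_k(x)=x\mathbf 1_{I_k}(x)-c_ka(x),\qquad h=\sum_kh_k,\qquad\sigma=\mathbb E[\epsilon_ih(\epsilon_i)].
$$

Let $\zeta=\mathbb E[\epsilon_i^2;\,|\epsilon_i|>T_K]$, so that $\zeta\le128\Lambda(\delta)\le1/16$. Since $\mathbb E\epsilon_i=0$, we have $|\sum_kc_k|\le\zeta/T_K$. Hence

$$
\sigma\ge1-2\zeta,\qquad\|h(\epsilon_i)\|_2\le1+\zeta .
$$

Apply (10) to each pair $(h_k,T_k)$, sum over $k$, and use (9). This gives $\rho(\epsilon_i)\equiv F_i$, where

$$
F_i=\frac{h(\epsilon_i)+R_1-R_2}{\sigma}+R_0,\qquad R_1=\sum_kh_k(\epsilon_i)M_k,\qquad R_2=\tilde\rho(\epsilon_i)\sum_kM_k' .
$$

Every term is $i$-centered.

Let $B=1+\mathbb E[\epsilon_i^4;\,|\epsilon_i|\le T_K]$. By (2) and the definition of $\Lambda$, we have $\delta B\le5\Lambda(\delta)$. Since $T_k\le4+2|x|$ on $I_k$,

$$
\sum_kT_k|c_k|\le6,\qquad\sum_kT_k^2\,\mathbb E[\epsilon_i^2;\,\epsilon_i\in I_k]\le32B .
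$$

These two bounds and Cauchy–Schwarz also give $\sum_kT_k\,\mathbb E|\epsilon_ih_k(\epsilon_i)|\le C\sqrt B$. By (7), (11) and the disjointness of the $I_k$,

$$
N(R_1)^2\le C\delta B,\qquad N(R_2)^2\le CJ\delta B .
$$

The variables $R_0,R_1,R_2$ have only Hoeffding components with $|A|\ge2$, so they produce no cross term with $h(\epsilon_i)$. Therefore

$$
N(F_i)^2\le\Big(\frac{1+\zeta}{1-2\zeta}\Big)^2+CJ\delta B\le1+CJ\Lambda(\delta),
$$

which is (5). ∎

### A.3 Proof of Lemma 3

Constants here depend only on $f$ and $\nu$. We may assume that $S$ has full row rank.

**A mixture representation.** Let $t_\nu$ be the Student density, and choose $q>0$ with $2qt_\nu\le f$. Write $f=qt_\nu+(1-q)f_1$. Since $f-qt_\nu\ge f/2\ge qt_\nu$, the density $f_1$ has finite Fisher information. Moreover, $t_\nu$ is the mixture of $N(0,d)$ over $d=\nu/\chi^2_\nu$.

We may therefore generate each $\epsilon_i$ by first drawing a component density, with Fisher information $1/d_i$ say, and then sampling from it. The $d_i$ are i.i.d. copies of a variable $d$ satisfying

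$$
\mathbb E[1/d]<\infty,\qquad\mathbb P(\lambda<d\le2\lambda)\ge c\lambda^{-\nu/2}\quad(\lambda\ge1). \tag{12}
$$

Let $D=\operatorname{diag}(d_i)$ and $K=S^T(SDS^T)^{-1}S$. Then $KDK=K$, $K\preceq D^{-1}$ and $SDK=S$. Let $\zeta_i$ be the score of the chosen component, evaluated at $\epsilon_i$. Given the components, $\zeta$ has mean zero and covariance $D^{-1}$.

Fix $v$ and set $z=Kv$. Since $SDz=Sv$, applying (3) conditionally shows that $(Dz)^T\zeta\equiv v^T\rho(\epsilon)$. Using (4) and $z^TDz=v^Tz$, we get

$$
v^T\mathcal I(S)v\le\mathbb E[z^TDz]=\sum_i\mathbb E[2v_iz_i-d_iz_i^2]. \tag{13}
$$

All terms are integrable, because $z^TDz\le v^TD^{-1}v$ and $2|z_i|\le d_iz_i^2+1/d_i$.

**Averaging one coordinate.** Let $s_i$ be column $i$ of $S$. If $s_i=0$, then $z_i=0$ and we set $\tau_i=0$. Otherwise, apply the Sherman–Morrison formula to $SDS^T$, viewed as a rank-one perturbation of its value at $d_i=1$. It gives

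$$
z_i=\frac{b_i}{\lambda_i+d_i},\qquad K_{ii}=\frac1{\lambda_i+d_i},
$$

where $b_i$ and $\lambda_i\ge0$ depend only on $(d_j)_{j\ne i}$. Average the $i$-th term of (13) over $d_i$, and maximize the resulting quadratic in $b_i$. The term is then at most $v_i^2\,\mathbb E\Phi(\lambda_i)$, where

$$
\Phi(\lambda)=\frac{\big(\mathbb E[(\lambda+d)^{-1}]\big)^2}{\mathbb E[d(\lambda+d)^{-2}]} .
$$

Cauchy–Schwarz gives $\Phi\le\mathbb E[1/d]$. For $\lambda\ge1$, the numerator is at most $\lambda^{-2}$, and by (12) the denominator is at least $c\lambda^{-1-\nu/2}$. Hence $\Phi(\lambda)\le C(1+\lambda)^{\nu/2-1}$ for all $\lambda\ge0$. On the other hand,

$$
h(\lambda):=\mathbb E\frac d{\lambda+d}\ge\tfrac12\,\mathbb P(d>\lambda)\ge c(1+\lambda)^{-\nu/2}.
$$

Thus $\Phi\le Ch^{2/\nu-1}\le Ch^\gamma$.

Set $\tau_i=\mathbb Eh(\lambda_i)=\mathbb E[d_iK_{ii}]\in[0,1]$. Jensen's inequality gives $\mathbb E\Phi(\lambda_i)\le C\tau_i^\gamma$. Finally, $\sum_i\tau_i=\mathbb E\operatorname{tr}(DK)=\operatorname{rank}S\le r$. ∎

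### A.4 Intermediate Result

Theorems 1(b) and 2 both correct a linear estimator on a subset of the rows.

**Lemma 4.** *For standardized noise and $\eta>0$, there is $s_0=s_0(f,\eta)>0$ with the following property. Let $A\in\mathbb R^{p\times n}$ have columns $a_i$ and satisfy $AU=I_p$ and $\|A\|_{op}^2\le\alpha$. Suppose that $\|a_i\|^2\le\alpha^2\ell_i$ and $\alpha\ell_i\le s_0$ for all $i$ in a set $\mathcal T$. Then some function $\hat\theta$ of $AY$ and $(Y_i)_{i\in\mathcal T}$ satisfies, for all $\theta$,*

$$
\mathbb E\|\hat\theta-\theta\|^2\le\sum_{i\notin\mathcal T}\|a_i\|^2+\frac1J\sum_{i\in\mathcal T}\|a_i\|^2+\eta\,\alpha^2\sum_{i\in\mathcal T}\ell_i .
$$

*Proof.* Approximate $\rho/J$ in $L^2(f)$ by a function in $C_c^\infty$, then center and re-scale it. In view of (3), this produces a smooth $\psi$ with bounded derivatives and

$$
\mathbb E\psi(\epsilon_1)=0,\qquad\mathbb E\psi'(\epsilon_1)=1,\qquad\mathbb E\psi(\epsilon_1)^2\le1/J+\eta/2 .
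$$

Let $\chi(x)=\psi(x)-x$, so that $\chi$ and $\chi'$ have mean zero. Constants below depend only on $\psi$. Define

$$
\hat\theta=AY+\sum_{i\in\mathcal T}a_i\,\chi(Y_i-u_i^TAY).
$$

The argument of $\chi$ equals $\epsilon_i-\Delta_i$, where $\Delta_i=\sum_j\Pi_{ij}\epsilon_j$ and $\Pi=UA$. For $i\in\mathcal T$, we have $\sum_j\Pi_{ij}^2\le\alpha\ell_i$ and $|\Pi_{ii}|\le\alpha\ell_i$. Taylor's formula gives

$$
\chi(\epsilon_i-\Delta_i)=\chi(\epsilon_i)-\chi'(\epsilon_i)\sum_{j\ne i}\Pi_{ij}\epsilon_j+E_i,\qquad|E_i|\le C|\Pi_{ii}\epsilon_i|+C\min\{|\Delta_i|,\Delta_i^2\}.
$$

Take $s_0\le1$. Split each $\epsilon_j$ into its centered parts below and above the level $t=s_0^{-1/4}$, and split $\Delta_i=\Delta_i'+\Delta_i''$ accordingly. Then

$$
\mathbb E\Delta_i'^4\le Ct^2(\alpha\ell_i)^2,\qquad\mathbb E\Delta_i''^2\le\alpha\ell_i\,\mathbb E[\epsilon_1^2;\,|\epsilon_1|>t].
$$

Since $\min\{\Delta_i^2,\Delta_i^4\}\le16\Delta_i'^4+4\Delta_i''^2$, we obtain $\mathbb EE_i^2\le\omega\alpha\ell_i$, where $\omega\to0$ as $s_0\to0$.

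Now $\hat\theta-\theta=Z_0+Z_1-Q+R$, with

$$
Z_0=\sum_{i\notin\mathcal T}a_i\epsilon_i,\quad Z_1=\sum_{i\in\mathcal T}a_i\psi(\epsilon_i),\quad Q=\sum_{i\in\mathcal T}\sum_{j\ne i}a_i\Pi_{ij}\chi'(\epsilon_i)\epsilon_j,\quad R=\sum_{i\in\mathcal T}a_iE_i .
$$

The variables $Z_0,Z_1,Q$ are mutually orthogonal, and so are terms of $Q$ with different unordered pairs $\{i,j\}$. With $\mathcal E=\alpha^2\sum_{i\in\mathcal T}\ell_i$, we have

$$
\mathbb E\|Z_1\|^2\le\frac1J\sum_{i\in\mathcal T}\|a_i\|^2+\frac\eta2\mathcal E,\qquad\mathbb E\|Z_1\|^2\le C\mathcal E,\qquad\mathbb E\|Q\|^2\le Cs_0\mathcal E,\qquad\mathbb E\|R\|^2\le\omega\mathcal E .
$$

Also $\|a_i^TZ_0\|_2\le\sqrt\alpha\,\|a_i\|$, so

$$
|\mathbb E\langle Z_0,R\rangle|\le\sum_{i\in\mathcal T}\|a_i^TZ_0\|_2\|E_i\|_2\le\sqrt\omega\,\mathcal E .
$$

The terms involving $Q$ or $R$ therefore contribute at most $C(s_0+\omega+\sqrt\omega)\mathcal E$ to the risk. This is at most $\eta\mathcal E/2$ for small $s_0$. ∎

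## Appendix B. Proof of Main Theorems

We will use the following consequence of Jensen's inequality. If $\tau_i\in[0,1]$, $\sum_i\tau_i\le r$, and $\phi$ is concave and nondecreasing, then

$$
\sum_i\frac{\ell_i}p\,\phi(\tau_i)\le\phi\Big(\sum_i\frac{\ell_i\tau_i}p\Big)\le\phi(\mathcal L_r). \tag{14}
$$

### B.1 Proof of Theorem 1

Lemma 2 and (14), with $\tau_i=P_{ii}$, give $\operatorname{tr}(U^T\mathcal I(S)U)\le p\,(1+C_0J^2\Lambda(\mathcal L_r))$. Part (a) follows from Lemma 1 and $1/(1+x)\ge1-x$.

For (b), let $\mathcal T$ index the $r-p$ largest leverage scores. Let $S$ consist of $U^T$ and the rows $e_i^T$ for $i\in\mathcal T$. Lemma 4, with $A=U^T$ and $\alpha=1$, gives

$$
C^*(S)\le1-(1-1/J-\eta)\,\mathcal L_{r-p}.
$$

For the final statement, take $\eta=(1-1/J)/2$, use (2), and note that $\mathcal L_{r-p}\ge\mathcal L_r/2$ when $r\ge2p$. ∎

### B.2 Proof of Theorem 2

Let $W=S_R^TS_R=\operatorname{diag}(W_i)$, $M=U^TWU$ and $A=M^{-1}U^TW$. We have $W_i\le1/\pi_i\le2n/r$. When $\pi_i<1$, we also have

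$$
\frac{\ell_i}{\pi_i}\le\min\Big\{\frac{2p}r,\ \frac{p+n\ell_i}{2r}\Big\}. \tag{15}
$$

The independent centered matrices $(W_i-1)u_iu_i^T$ have norm at most $2p/r$, and the sum of their second moments has norm at most $2p/r$. The matrix Bernstein inequality [20] therefore gives

$$
\mathbb P(\|M-I_p\|_{op}>t)\le2p\,e^{-3rt^2/(16p)}\qquad(0<t\le1).
$$

So $\|M-I_p\|_{op}=o_P(1)$, and $\|a_i\|^2\le(1+o_P(1))W_i^2\ell_i$ uniformly in $i$. Also $AA^T\preceq(2n/r)M^{-1}$. With probability tending to one, the two norm conditions of Lemma 4 thus hold with $\alpha=4n/r$.

By (15), the sum $\sum_iW_i^2\ell_i$ has mean $\sum_i\ell_i/\pi_i\le p+np/r$. Its variance is at most $\sum_{\pi_i<1}\ell_i^2/\pi_i^3\le\frac4r(np/r)^2$. Hence

$$
\sum_i\|a_i\|^2\le(1+o_P(1))\,np/r .
$$

Fix $K\ge1$ and $\eta>0$. Let $\mathcal T$ be the set of sampled rows with $\ell_i\le Kp/n$. On $\mathcal T$ we have $\alpha\ell_i\le4Kp/r\to0$, so Lemma 4 applies. With probability tending to one, $|\mathcal T|\le2r$, and then $\alpha^2\sum_{i\in\mathcal T}\ell_i\le32Knp/r$.

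Unsampled rows have $a_i=0$. At most $n/K$ rows have $\ell_i>Kp/n$, and by (15) they contribute at most $p+2np/(Kr)$ to the mean of $\sum_iW_i^2\ell_i$. By Markov's inequality and Lemma 4, with probability at least $1-2K^{-1/2}-o(1)$,

$$
\frac rn\,C^*(S_R)\le\frac1J+K^{-1/2}+32K\eta+o(1).
$$

Choose $K$ large and then $\eta$ small. ∎

### B.3 Proof of Theorem 3

Lemmas 1 and 2 give

$$
\mathcal I(S)=P\,\mathcal I(S)P\preceq\big(1+C_0J^2\Lambda(\max_iP_{ii})\big)P,
$$

and the lower bound follows from Lemma 1. The upper bound is the normalized risk of $(U^TPU)^{-1}U^TPY$, which is a function of $SY$.

For the asymptotic statement, by the last inequality of Lemma 1 it suffices to show that

$$
\max_iP_{ii}=o_P(1),\qquad\operatorname{tr}(U^TPU)\le(1+o_P(1))\,rp/n .
$$

For a Gaussian projection and a fixed unit vector $v$, the variable $v^TPv$ has a Beta distribution with mean $r/n$ and variance at most $2r/n^2$. Chebyshev's inequality and a union bound give

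$$
\mathbb P\big(\max_iP_{ii}>r/n+t\big)\le\frac{2r}{nt^2}\to0 .
$$

Moreover, $\frac n{rp}\operatorname{tr}(U^TPU)$ has mean $1$ and variance at most $2/r$.

A Hadamard projection consists of $r$ independent uniformly sampled rows of $HD$, up to scaling. Here $H$ is orthogonal with entries $\pm n^{-1/2}$, and $D$ is a diagonal matrix of random signs. Thus $P_{ii}\le r/n$, and $\operatorname{tr}(U^TPU)$ is at most the sum of the squared norms of the $r$ sampled rows of $HDU$. Given $D$, these squared norms are i.i.d. with mean $p/n$. Their second moment, averaged over $D$, is at most $3p^2/n^2$. Chebyshev's inequality completes the proof. ∎

### B.4 Proof of Theorem 4

Lemma 3 and (14) give $\operatorname{tr}(U^T\mathcal I(S)U)\le Cp\,\mathcal L_r^\gamma$, so (a) follows from Lemma 1. The lower bound in (b) follows because $\mathcal L_r\le\mu r/n$. It remains to construct a sketch. Constants now depend on $\nu,\mu,p$.

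**The sketch.** Let $m_0=\lceil8\mu p^2\rceil$, and let $k$ be the largest odd integer not exceeding $r/(2m_0)$. Put $m=m_0$ if $\nu\le1$, and $m=\lfloor n/(2k)\rfloor\ge m_0$ if $\nu>1$. A uniformly random set $B$ of $m$ rows satisfies

$$
\mathbb E\Big\|\frac nmU_B^TU_B-I_p\Big\|_F^2\le\frac nm\sum_i\ell_i^2\le\frac{\mu p^2}m\le\frac18 .
$$

So $U_B^TU_B\succeq\frac m{2n}I_p$ with probability at least $\frac12$. By considering $2k$ disjoint random blocks, we see that there exist $k$ disjoint blocks with this property. Let $S$ record the $k$ vectors $U_B^\dagger Y_B$, which takes $kp\le r$ rows. Let $\hat\theta$ be their coordinatewise median.

**One block.** Fix a coordinate. The error of block $B$ in that coordinate is $Z_B=\sum_{i\in B}b_i\epsilon_i$, with $|b_i|\le C\sqrt n/m$. Given the mixing variances $d_i\sim\nu/\chi^2_\nu$, it is centered Gaussian with variance

$$
V\le\frac{Cn}{m^2}\sum_{i\in B}d_i .
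$$

Since $\nu<2$, we have $\mathbb E\min\{1,d_i/x\}\le Cx^{-\nu/2}$ for all $x>0$. Put $s^2=nm^{2/\nu-2}$. Subadditivity of $\min\{1,\cdot\}$ gives $\mathbb E\min\{1,V/(ts)^2\}\le Ct^{-\nu}$ for all $t>0$. In particular, $V\le Cs^2$ with probability at least $\frac12$. Consequently,

$$
\mathbb P(|Z_B|>ts)\le Ct^{-\nu},\qquad\mathbb P(|Z_B|\le ts)\ge c\min\{t,1\}.
$$

**The median.** The $Z_B$ are independent and symmetric. Let $q=\max_B\mathbb P(Z_B>ts)\le\frac12$. The preceding bounds imply

$$
4q(1-q)\le\min\big\{Ct^{-\nu},\ 1-c\min\{t^2,1\}\big\}\le(1+t^2)^{-c'}
$$

for some $c'>0$. By Chernoff's bound, the median exceeds $ts$ in absolute value with probability at most $2(4q(1-q))^{k/2}$. Its mean square is therefore at most

$$
s^2\int_0^\infty4t\,(1+t^2)^{-c'k/2}\,dt\le\frac{Cs^2}k,
$$

provided that $r_0$, and hence $k$, is large enough. This is at most $Cn/r$ when $\nu\le1$, and at most $C(n/r)^{2/\nu-1}$ when $\nu>1$. Averaging over the $p$ coordinates completes the proof. ∎
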